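# Shared-Noise MDP Abstractions Can Need $T^{n-o(1)}$ States Even for Contractive Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic bisimulation function (SBF) compares a stochastic control system with a finite abstraction that receives the same input and the same noise. Its error bound contains a term proportional to the time horizon $T$. We show that contraction does not remove this term, however the noise is parametrized. For each $n\ge2$ we construct a controlled transition kernel on an $n$-dimensional cube that has a Lipschitz density and contracts the $\infty$-Wasserstein distance. Under a state-dependent coupling, its grid MDP with $O(\varepsilon^{-n})$ states stays $\varepsilon$-close forever with probability one. Yet for every realization of this kernel, an SBF that certifies a small accuracy $\varepsilon$ with failure probability $\delta\le1/2$ requires $(T/\delta\varepsilon^2)^n$ abstract states, up to logarithmic factors. The exponent is optimal, and on an interval the gap disappears. In a three-dimensional example with no density, which contracts only up to a small additive error, the required number of states is stretched-exponential in $T$. The proofs use the exponential growth of the Basilica group.

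## 1. Introduction

Finite Markov decision processes (MDPs) stand in for continuous stochastic systems in controller synthesis. Their number of states governs the cost of synthesis and, for unknown dynamics, the amount of data. It is therefore important to know how many states a closeness guarantee requires.

Lavaei, Soudjani, Frazzoli and Zamani [1] construct such MDPs from data and certify them by *stochastic bisimulation functions* (SBFs). The approach is extended to networks in [2], and [3] surveys related methods. The guarantee of [1] deteriorates by a term $\psi T$ over a horizon $T$, and the proposed remedy is a finer grid.

The finite MDP in [1] depends only on the transition kernel. The SBF depends on a *realization* $x^+=f(x,u,\varsigma)$ of that kernel, because the same $\varsigma$ drives both systems. A kernel has many realizations. One might hope that, for a contractive kernel, a good realization together with good basis functions and a good partition would remove $\psi T$.

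The main contribution of this work is to rule this out. Put $Q=T/(\delta\varepsilon^2)$, with $\varepsilon$ small and $\delta\le1/2$. For kernels on a box that have a Lipschitz density and contract the $\infty$-Wasserstein distance at a rate at most $1/2$, we obtain the following numbers of states.

| Comparison | Sufficient | Necessary for some kernel |
|---|---|---|
| State-dependent coupling | $O(\varepsilon^{-n})$ | |
| SBF, best realization, $n=1$ | $O(\delta^{-1/2}\varepsilon^{-1})$ | |
| SBF, best realization, $n\ge2$ | $O(Q^n)$ | $Q^n/\operatorname{polylog}Q$ |

The upper bounds follow from standard couplings. The new result is the lower bound (Theorem 5.1). It holds for all measurable realizations and all finite-state abstractions, even when the model is known. Since the bound $O(Q^n)$ does not use contraction, contraction saves at most logarithmic factors in the worst case. Theorem 5.3 gives a stretched-exponential gap for a kernel that has no density and is only approximately contractive. All proofs are in the Appendix.

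Simulation relations based on state-dependent couplings are developed in [4], and the coupling is optimized for linear systems in [5]. These works give upper bounds and do not exclude an equally good shared-noise realization. Rate-distortion lower bounds on abstraction size are proved in [6] for deterministic systems, where the choice of coupling does not arise.

The closest work that we know of lies in probability. Conditions for realizing a kernel by continuous random maps are given in [7, 8], and the random square root on the circle is a familiar obstruction to continuity. We start from that obstruction but allow discontinuous maps. Li and Anantharam [9] show that, for $n\ge2$, no simultaneous coupling of all distributions on $\mathbb R^n$ comes within a constant factor of the optimal Euclidean transport cost for every pair. Their result concerns a single draw. Bérard [10] gives a probabilistic cellular automaton with no successful basic i.i.d. coupling. In comparison, we determine the memory needed to track one fixed contractive kernel, with the sharp exponent.

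## 2. Discrete-Time Stochastic Control Systems

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The distance $W_\infty(\mu,\nu)$ is the least $d$ such that some coupling $(Z,Z')$ of $\mu$ and $\nu$ has $\|Z-Z'\|\le d$ almost surely. We identify $\mathbb C$ with the plane of the first two coordinates of $\mathbb R^n$. Logarithms are natural unless a base is shown.

### 2.2. Kernels and Their Realizations

Let $X\subset\mathbb R^n$ be a compact box, $U$ a finite input set, and $\mathsf P(\cdot\mid x,u)$ a transition kernel on $X$.

**Definition 2.1.** A *realization* of $\mathsf P$ is a system
$$x(k+1)=f(x(k),u(k),\varsigma(k)),$$
where the $\varsigma(k)$ are i.i.d. in an arbitrary measurable space, $f$ is measurable, and $f(x,u,\varsigma)$ has law $\mathsf P(\cdot\mid x,u)$ for every $x$ and $u$.

We refer to the following two properties of a kernel.

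**Assumption 1 (contraction).** For some $\kappa\in(0,1/2]$ and all $x,x',u$,
$$W_\infty\big(\mathsf P(\cdot\mid x,u),\mathsf P(\cdot\mid x',u)\big)\le\kappa\|x-x'\|.$$

**Assumption 2 (density).** For each $u$, the kernel has a density that is Lipschitz on $X\times X$.

### 2.3. Finite Abstractions

**Definition 2.2.** An *abstraction* of a realization consists of a finite set $\hat X$, an output map $o:\hat X\to\mathbb R^n$, and a measurable update
$$\hat x(k+1)=\hat f(\hat x(k),u(k),\varsigma(k))$$
driven by the same input and noise. We abbreviate $\|x-o(\hat x)\|$ to $\|x-\hat x\|$. The trajectories *$\varepsilon$-separate* at time $k$ if $\|x(k)-\hat x(k)\|\ge\varepsilon$.

The *grid MDP* of [1] is the case $\hat f=\Pi\circ f$, where $\Pi$ rounds to the centers of boxes of diameter at most $\eta$. It can be built with $O(\eta^{-n})$ states, and its transition matrix depends only on $\mathsf P$. Definition 2.2 also covers arbitrary partitions, randomized rounding, and abstract states that store part of the past.

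## 3. Stochastic Bisimulation Functions

**Definition 3.1** ([1, Definition 3.1]). A measurable $\mathcal S:X\times\hat X\to[0,\infty)$ is an *SBF* with constants $\alpha>0$ and $\psi\ge0$ if, for all $x,\hat x,u$,
$$\alpha\|x-\hat x\|^2\le\mathcal S(x,\hat x),\qquad \mathbb E\,\mathcal S\big(f(x,u,\varsigma),\hat f(\hat x,u,\varsigma)\big)\le\mathcal S(x,\hat x)+\psi .$$

Under any input sequence, $\mathcal S(x(k),\hat x(k))+\psi(T-k)$ is a nonnegative supermartingale for $k\le T$. For initial states $a,\hat a$, the maximal inequality gives the guarantee of [1, Theorem 3.4]:
$$\mathbb P\Big\{\max_{k\le T}\|x(k)-\hat x(k)\|\ge\varepsilon\Big\}\le\frac{\mathcal S(a,\hat a)+\psi T}{\alpha\varepsilon^2}.\tag{3.1}$$
For $\varepsilon,\delta\in(0,1]$ and an integer $T\ge1$, we say that $\mathcal S$ *certifies* $(\varepsilon,\delta,T)$ at $(a,\hat a)$ if the right-hand side is at most $\delta$.

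> **Problem 3.2.** Given a kernel, how many abstract states are needed to certify $(\varepsilon,\delta,T)$ when the realization, the abstraction and the SBF may all be chosen freely?

## 4. Achievable Guarantees

We first record what standard couplings give. Implied constants may depend on the kernel.

**Proposition 4.1.**

(a) Under Assumption 1, the kernel and its grid MDP have a Markov coupling that, started at any $(a,\Pi a)$, satisfies $\|x(k)-\hat x(k)\|\le2\eta$ for all $k$ almost surely, under every input sequence.

(b) Under Assumption 1 with $n=1$, some realization and its grid MDP have an SBF with $\alpha=1$, $\psi=0$ and $\mathcal S(a,\Pi a)=4\eta^2$ for all $a$.

(c) Under Assumption 2, there is a realization for which a grid MDP with $O(Q^n)$ states has an SBF certifying $(\varepsilon,\delta,T)$ at every $(a,\Pi a)$.

The coupling in (a) looks at both current states, as in [4]. Under shared noise, each system sees only its own state. The next section shows that this restriction alone can force the cost in (c).

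## 5. Lower Bounds for Every Realization

**Theorem 5.1.** For every $n\ge2$ and $\kappa\in(0,1/2]$, there are a kernel on $[-2,2]^n$ satisfying Assumptions 1 and 2 and constants $\varepsilon_0\in(0,1/10]$, $C>0$ with the following properties. Take any realization, any $K\ge3$, any abstraction with at most $K$ states, and any initial pair $(a,\hat a)$.

(a) Under some deterministic input sequence, the trajectories $\varepsilon_0$-separate by time $CK^{1/n}(\log K)^C$ with probability at least $3/4$.

(b) If an SBF certifies $(\varepsilon,\delta,T)$ at $(a,\hat a)$ with $\varepsilon\le\varepsilon_0$ and $\delta\le1/2$, then
$$K\ge\frac{Q^n}{C(\log Q)^C},\qquad Q=\frac{T}{\delta\varepsilon^2}.$$

By Proposition 4.1(c), part (b) is sharp in $T$, $\delta$ and $\varepsilon$ simultaneously, up to the logarithmic factor.

**Remark 5.2.** Part (a) concerns the trajectories themselves. It therefore also limits certificates with decay terms, $\mathcal K_\infty$ bounds or sharper martingale inequalities, provided input and noise are shared. The scenario program of [1] simulates the system from every abstract state, so (b) is also a lower bound on its data.

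The example is within the scope of [1]. For the realization in Proposition 4.1(c), $\mathbb P\{f(x,u,\varsigma)\ne f(x',u,\varsigma)\}=O(\|x-x'\|)$. Hence the Lipschitz hypothesis of [1, Theorem 5.1] holds for Lipschitz basis functions with bounded coefficients.

Without Assumptions 1 and 2, the gap can be much larger.

**Theorem 5.3.** There are absolute constants $\varepsilon_0,C>0$ with the following property. For every $\varepsilon_1\in(0,1)$ there are a kernel on a box in $\mathbb R^3$, Lipschitz in the state with respect to $W_\infty$, and a constant $C_1$ such that:

(a) A grid MDP with $O(\varepsilon_1^{-2})$ states has a Markov coupling with the kernel that, started at any $(a,\Pi a)$, stays within $6\varepsilon_1$ forever almost surely, under every input sequence.

(b) Take any realization, any $K\ge3$ and any abstraction with at most $K$ states. Suppose that for every $a$ there is an $\hat a$ such that, under every input sequence, $\varepsilon_0$-separation by time $T$ has probability at most $1/4$. Then
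$$K\ge\exp\big((T/C_1)^{1/C}\big).$$

## 6. Case Study: The Basilica System

We now construct the kernel of Theorem 5.1. Let $p(z)=z^2-1$, write $p^k$ for its $k$-th iterate, and set
$$\Omega=\{0.25<|z|<2,\ |z+1|>0.1\},\qquad Y=\{0.3\le|z|\le1.8,\ |z+1|\ge0.11\}.$$
Then
$$p^{-1}(\Omega)\subset Y\subset\Omega.$$
Indeed, $p(z)\in\Omega$ gives $0.1<|z|^2<3$, while $|z+1|<0.11$ would give $|p(z)|<0.11\cdot2.11<0.25$. The critical value $-1$ lies outside $\Omega$, so each $p^k:p^{-k}(\Omega)\to\Omega$ is a covering of degree $2^k$.

**Lemma 6.1.** For every $\kappa\in(0,1/2]$ there are an iterate $q=p^\ell$ and probability measures $B_z$ on $Y$, indexed by $z\in\mathbb C$, such that:

1. every lift by $q$ of a rectifiable path in $Y$ has at most half its length;
2. $B_z$ is uniform on $q^{-1}(z)$ for $z\in Y$;
3. $W_\infty(B_z,B_{z'})\le\kappa|z-z'|$ for all $z,z'\in\mathbb C$.

By compactness, we can fix $\sigma\in(0,1/10]$ such that distinct points of $q^{-1}(t)$ are at least $6\sigma$ apart for all $t\in Y$. Let $w$ be a random vector in $\mathbb R^n$ with a smooth density supported in $\{\|w\|\le\sigma\}$. Let $L_w$ be such that the laws of $x+w$ and $x'+w$ are within $L_w\|x-x'\|$ in total variation.

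Consider the square with vertices $\pm\frac12,\pm\frac{\mathrm i}2$ and its translate by $-1$. Their boundaries are loops in $Y$ through $t_*=-\frac12$, and they generate $\pi_1(\mathbb C\setminus\{0,-1\},t_*)$. Divide the two loops into directed segments $[t_j,t_j']$, $j=1,\dots,J$, with $t_1=t_*$, each of length at most
$$h=\min\{\kappa,\ \sigma/2,\ 1/(16L_w)\}.$$
Let $\gamma_j$ be the affine map on $[-2,2]$ with $\gamma_j(-2)=t_j$ and $\gamma_j(2)=t_j'$.

The kernel on $X=[-2,2]^n$ has the following modes, where $z=x_1+\mathrm ix_2$.

| Input | Law of the next state |
|---|---|
| $\mathsf{root}$ | $\zeta+w$, with $\zeta\sim B_z$ independent of $w$ |
| $\mathsf{reset}$ | uniform on $X$ |
| $(i,j)$, with $1\le i\le n$ and $1\le j\le J$ | $\gamma_j(x_i)+w$ |

The next state lies in $X$ because $1.8+\sigma<2$. Assumption 1 follows from Lemma 6.1 and $h\le\kappa$. Assumption 2 then follows from the smoothness of the density of $w$. We take $\varepsilon_0=\sigma$.

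The idea behind the construction is as follows. Moving $z$ around a loop permutes its preimages, so a realization must switch branches somewhere. Near a switch, the abstraction needs precise knowledge of the state, and the affine modes make every coordinate matter.

A measurable realization could try to avoid switches by encoding a sheet of a covering space in the fine digits of the state. The abstraction could then spend its states on remembering that sheet. The following known fact implies that such devices gain only logarithmic factors.

**Theorem 6.2** (Grigorchuk and Żuk [11]; see [12, 13] for this description of the group). Let $G$ be the quotient of $\pi_1(\mathbb C\setminus\{0,-1\},t_*)$ by the subgroup of loops that act trivially, by path lifting, on every $p^{-k}(t_*)$. Then $G$, the Basilica group, has exponential word growth.

## 7. Discussion

For $n\ge2$, the dependence on the horizon in [1] cannot in general be removed by more data, richer basis functions, better partitions or another parametrization of the noise. This holds even when the same finite MDP is accurate forever under a state-dependent coupling. For such systems, coupling-based relations are strictly more powerful than SBFs.

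Our bounds assume that both systems receive the same input, as in [1]. They do not cover interface functions that choose the concrete input from both states. The proof uses the gaps in the support of the $\mathsf{root}$ mode, and we do not know whether Theorem 5.1 holds for strictly positive densities. We also do not know whether its logarithmic factor is needed, and we have not optimized the constants.

## 8. Appendix

We first state two lemmas about the system of Section 6. For $t\in Y$, let $\mathcal O(t)$ be the set of backward orbits $(z_0,\dots,z_m)$ with $z_0=t$ and $q(z_{k+1})=z_k$. It has $H=2^{\ell m}$ elements and is identified with $q^{-m}(t)$. The first lemma fixes the depth $m$.

**Lemma 8.1.** For $K\ge3$ there are positive integers $R=O(\log K)$ and $m=\log_2R+O(1)$ for which some $4K$ words of length at most $R$, in the two loops and their inverses, induce distinct permutations of $\mathcal O(t_*)$.

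Set
$$r=\lceil H\log(16H)\rceil,\qquad v=\frac1{16J^2R}.$$
Thus $m$, $r$ and $1/v$ are bounded by polynomials in $\log K$, and $v\le1/64$.

**Lemma 8.2.** Take any realization of the $\mathsf{root}$ mode and any abstraction with at most $K$ states. Let $D(x,s)$ be the probability that the trajectories from $(x,s)$, under the constant input $\mathsf{root}$, $\sigma$-separate at one of the times $0,\dots,m$.

Then there are an index $j$ and measurable functions $\chi:X\to[0,1]$ and $\hat\chi:\hat X\to[0,1]$ such that
$$|\chi(x)-\hat\chi(s)|\le rD(x,s)\quad\text{whenever }\|x-t_j\|\le2\sigma,\ s\in\hat X,\tag{8.1}$$
and such that $\phi(\tau)=\mathbb E\,\chi(\gamma_j(\tau)+w)$ satisfies one of the following:

- **(A)** $\hat\chi\equiv0$ and $\phi\ge1/64$ on $[-2,2]$;
- **(B)** $\phi(2)-\phi(-2)\ge v$.

**Proof of Proposition 4.1.** (a) If $\|x-\hat x\|\le2\eta$, couple $\mathsf P(\cdot\mid x,u)$ and $\mathsf P(\cdot\mid\hat x,u)$ within distance $\eta$, and round the second component. The new distance is at most $2\eta$. The couplings can be chosen measurably, as optimal plans for the continuous cost $(\|y-y'\|-\eta)_+$ [15, Corollary 5.22].

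(b) Let $f(x,u,\cdot)$ be the quantile function of $\mathsf P(\cdot\mid x,u)$, and let $\varsigma$ be uniform on $(0,1)$. The quantile coupling is optimal for $W_\infty$, so
$$|x^+-\hat x^+|\le\tfrac12|x-\hat x|+\eta\le\max\{|x-\hat x|,2\eta\}.$$
Take $\mathcal S=\max\{|x-\hat x|,2\eta\}^2$.

(c) We use correlated rejection sampling [16]. Let $b$ bound the densities, and let $\varsigma$ be an i.i.d. sequence of uniform points of $X\times[0,b]$. Let $f(x,u,\varsigma)$ be the $X$-component of the first point below the graph of the density of $\mathsf P(\cdot\mid x,u)$.

The outputs for $x$ and $x'$ agree if the first point below either graph lies below both. So they differ with probability at most the $L^1$ distance between the densities. This is at most $L\|x-x'\|$ for a constant $L$.

Let $d=\operatorname{diam}X\ge2\eta$. As a function of $\|x-\hat x\|$, let $\mathcal S$ equal $4\eta^2$ on $[0,\eta]$, equal $d^2$ on $[2\eta,d]$, and be affine in between. Then $\mathcal S\ge\|x-\hat x\|^2$. If $\|x-\hat x\|\ge2\eta$, then $\mathcal S$ is already maximal. Otherwise its next expected value is at most $4\eta^2+2L\eta d^2$. Hence $\alpha=1$ and $\psi=2L\eta d^2$ are admissible. Take $\eta$ to be a small constant multiple of $1/Q$. ∎

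**Proof of Lemma 6.1.** *Contraction of lifts.* Let $\varrho$ and $\varrho'$ be the densities of the hyperbolic metrics of $\Omega$ and of the components of $p^{-1}(\Omega)$. Since $p$ is a covering, $\varrho'(z)=\varrho(p(z))|p'(z)|$. The Schwarz–Pick lemma gives $\varrho<\varrho'$. So $\varrho\le\lambda\varrho'$ on the compact set $p^{-1}(Y)$, for some $\lambda<1$.

On $Y$, the density $\varrho$ lies between two positive constants. Hence there is an $A$ such that lifting a path in $Y$ by $p^k$ multiplies its Euclidean length by at most $A\lambda^k$.

Any $z,z'\in Y$ are joined in $Y$ by a path of length at most $\frac\pi2|z-z'|$, obtained from the segment by replacing chords of the two holes with arcs. Lifting this path matches $p^{-k}(z)$ with $p^{-k}(z')$ within distance $\frac\pi2A\lambda^k|z-z'|$.

*Filling the holes.* We construct measures $\mu_z$ on $Y$ that are $W_\infty$-Lipschitz in $z\in\mathbb C$ and equal the point mass at $z$ for $z\in Y$. For $|z|>1.8$, use radial projection. For each hole, rescale it to the unit disc and let $\mu_z$ be the law of the following point of the unit circle.

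- If $|z|\le\frac12$, take $e^{\mathrm i\Theta}$, where $\Theta$ has density $(1+\operatorname{Re}(\bar ze^{\mathrm i\vartheta}))/2\pi$ on $[-\pi,\pi]$.
- If $\frac12\le|z|\le1$, take $(z/|z|)e^{2\mathrm i(1-|z|)\xi}$, where $\xi$ has density $(1+\frac12\cos\vartheta)/2\pi$ on $[-\pi,\pi]$.

The two laws agree at $|z|=\frac12$, and the second is the point mass at $z$ when $|z|=1$.

In the first region, the densities are at least $1/4\pi$ and the distribution functions differ by at most $|z-z'|$. The quantiles therefore differ by at most $4\pi|z-z'|$. In the second region, the formula is Lipschitz in $z$ uniformly in $\xi$. Splitting a segment at the boundaries of the regions gives a global Lipschitz constant $A'\ge1$.

Choose $\ell$ with $\frac\pi2AA'\lambda^\ell\le\kappa$. Let $B_z$ be the law of a uniform point of $q^{-1}(Z)$, where $Z\sim\mu_z$. All three claims follow. ∎

**Proof of Lemma 8.1.** By Theorem 6.2, some $4K$ words of length at most $R=O(\log K)$ are distinct in $G$. We bound the depth needed to distinguish them by the usual contraction argument (cf. [12]).

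Suppose two of the words, $g$ and $g'$, act identically on $q^{-m}(t_*)$. Then every lift of the loop $g^{-1}g'$ by $q^m$ is closed. These lifts lie in $Y$ and have length $O(R2^{-m})$.

For a suitable $m=\log_2R+O(1)$, this length is less than $\operatorname{dist}(Y,\mathbb C\setminus\Omega)$. Each lift then lies in a disc inside $\Omega$, so all its further lifts by iterates of $p$ are closed. Thus $g^{-1}g'$ acts trivially on $p^{-k}(t_*)$ for every $k\ge\ell m$, and hence for every $k$. This contradicts $g\ne g'$ in $G$. ∎

**Proof of Lemma 8.2.** *Step 1: labels.* Fix $t\in Y$. The *$t$-label* of a sequence $(y_0,\dots,y_m)$ in $\mathbb R^n$ is the orbit in $\mathcal O(t)$ with $\max_k\|y_k-z_k\|<3\sigma$, or $\bot$ if there is none. The label is unique, because two distinct orbits are at least $6\sigma$ apart where they first differ.

Suppose $\|x-t\|\le2\sigma$. By contraction, the next-state laws from $x$ and $t$ can be coupled within $\sigma$. So the next state from $x$ lies in each of the disjoint closed balls of radius $2\sigma$ around the points of $q^{-1}(t)$ with probability $2^{-\ell}$. By induction,
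$$\text{the trajectory from }x\text{ stays within }2\sigma\text{ of a uniformly distributed orbit in }\mathcal O(t).\tag{8.2}$$

Let $\omega$ consist of $r$ independent noise sequences of length $m$. Let $\Lambda_t(x)$ and $\hat\Lambda_t(s)$ be the $r$-tuples of $t$-labels of the concrete trajectories from $x$ and of the abstract output trajectories from $s$. Here we use shared noise: $\Lambda_t$ is a function of $(x,\omega)$ alone, and $\hat\Lambda_t$ is a function of $(s,\omega)$ alone.

By (8.2), trajectories that do not $\sigma$-separate almost surely have the same label. A union bound gives
$$\mathbb P_\omega\{\Lambda_t(x)\ne\hat\Lambda_t(s)\}\le rD(x,s)\qquad\text{if }\|x-t\|\le2\sigma.\tag{8.3}$$

*Step 2: transport along segments.* For fixed $\omega$, let $\nu_t$ be the law of $\Lambda_t(t+w)$, and let $\Gamma_j(\tau)$ be the law of $\Lambda_{t_j}(\gamma_j(\tau)+w)$. By the choice of $h$,
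$$\Gamma_j(-2)=\nu_{t_j},\qquad\mathrm{TV}(\Gamma_j(\tau),\nu_{t_j})\le\tfrac1{16}.\tag{8.4}$$

Lifting the segment $[t_j,t_j']$ defines a bijection $M_j:\mathcal O(t_j)\to\mathcal O(t_j')$ that moves every point of an orbit by at most $\sigma/2$. Let it fix $\bot$ and act entrywise on tuples.

By (8.2), $\Lambda_{t_j'}(x)=M_j\Lambda_{t_j}(x)$ almost surely whenever $\|x-t_j\|\le2\sigma$. Apply this to $x=t_j'+w$ and use Fubini's theorem. For almost every $\omega$ we get $\nu_{t_j'}=(M_j)_*\Gamma_j(2)$, and therefore
$$\mathrm{TV}\big((M_j)_*\nu_{t_j},\nu_{t_j'}\big)=\mathrm{TV}\big(\Gamma_j(-2),\Gamma_j(2)\big)=:d_j(\omega).\tag{8.5}$$

*Step 3: case (A).* Write $\nu=\nu_{t_*}$ and $F=\{\hat\Lambda_{t_*}(s):s\in\hat X\}$. Both depend on $\omega$, and $|F|\le K$.

Suppose that $\mathbb P_\omega\{\nu(F^c)>1/8\}\ge1/4$. Take $j=1$, $\hat\chi=0$ and
$$\chi(x)=\mathbb P_\omega\{\Lambda_{t_*}(x)\notin F\}.$$
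Then (8.3) gives (8.1), and (8.4) gives $\phi(\tau)=\mathbb E_\omega\Gamma_1(\tau)(F^c)\ge\frac14\cdot\frac1{16}$. So (A) holds.

*Step 4: case (B).* Suppose instead that $\mathbb P_\omega\{\nu(F^c)>1/8\}<1/4$. Call a tuple *full* if every element of $\mathcal O(t_*)$ occurs in it. By (8.2),
$$\mathbb E_\omega\,\nu(\text{not full})\le He^{-r/H}\le\tfrac1{16}.$$
So $\nu(\text{not full})\le1/8$ with probability at least $1/2$. Let $F'$ be the set of full tuples in $F$. With probability at least $1/4$, we have both $\nu(F')\ge3/4$ and (8.5) for all $j$. Fix such an $\omega$.

We use the averaging argument of Coulhon and Saloff-Coste [14]. The $4K$ words of Lemma 8.1 send a full tuple to $4K$ distinct tuples, of which at most $K$ lie in $F'$. Averaging over the words, one of them, $g$, satisfies $\nu(F'\cap g^{-1}F')\le1/4$. Hence $g_*\nu(F')\le1/2$, and
$$\mathrm{TV}(g_*\nu,\nu)\ge\tfrac14.$$

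The loop $g$ consists of at most $RJ$ segments, traversed in either direction. Total variation is invariant under bijections, so (8.5) and the triangle inequality give $\max_jd_j(\omega)\ge1/(4RJ)$.

Taking expectations gives $\sum_j\mathbb E_\omega d_j\ge1/(16RJ)$. So some fixed $j$ has $\mathbb E_\omega d_j\ge v$. Let $E_\omega$ be the set of tuples to which $\Gamma_j(2)$ gives more mass than $\Gamma_j(-2)$ does, and put
$$\chi(x)=\mathbb P_\omega\{\Lambda_{t_j}(x)\in E_\omega\},\qquad\hat\chi(s)=\mathbb P_\omega\{\hat\Lambda_{t_j}(s)\in E_\omega\}.$$
Then (8.3) gives (8.1), and $\phi(2)-\phi(-2)=\mathbb E_\omega d_j\ge v$. ∎

**Proof of Theorem 5.1.** (a) Take $j,\chi,\hat\chi,\phi$ from Lemma 8.2. Apply inputs in blocks of length $m+2$: first $\mathsf{reset}$, then $(i,j)$ with an independent uniform $i\in\{1,\dots,n\}$, and then $\mathsf{root}$ for $m$ steps. We claim that, from any pair of states, a block produces $\sigma$-separation with probability at least
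$$\theta=\frac{v^{n+1}}{4nr}(2K)^{-1/n}.$$

Let $(x,s)$ be the pair after the reset. Then $x$ is uniform on $X$, although $s$ may be correlated with it. Put
$$e_i(s)=\mathbb E\,\hat\chi\big(\hat f(s,(i,j),\varsigma)\big).$$
Given $(x,s,i)$, the next concrete state $x^+$ has the law of $\gamma_j(x_i)+w$, so it lies within $2\sigma$ of $t_j$. By (8.1), the conditional probability of separation is at least
$$\mathbb E\,D(x^+,s^+)\ge\frac1r\big|\mathbb E\chi(x^+)-\mathbb E\hat\chi(s^+)\big|=\frac{|\phi(x_i)-e_i(s)|}r.\tag{8.6}$$
In case (A), this is at least $1/(64r)\ge\theta$.

In case (B), the range of $\phi$ contains an interval $I$ of length $v$. Moreover, $\phi$ is Lipschitz with constant $L_wh/4\le1/4$. For Borel $E\subset I$, it follows that
$$|E|\le\tfrac14|\phi^{-1}(E)|=\mathbb P\{\phi(x_i)\in E\}.$$
The coordinates of $x$ are independent, so the law of $\Phi=(\phi(x_1),\dots,\phi(x_n))$ dominates Lebesgue measure on $I^n$.

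For each $s\in\hat X$, place a cube of side $v(2K)^{-1/n}$ with center $(e_1(s),\dots,e_n(s))$. These cubes have total volume at most $v^n/2$. With probability at least $v^n/2$, the point $\Phi$ lies outside all of them. In that event, whatever $s$ is, some $i$ satisfies
$$|\phi(x_i)-e_i(s)|\ge\tfrac v2(2K)^{-1/n}.$$
That index is chosen with probability $1/n$, so (8.6) proves the claim.

After $\lceil2/\theta\rceil$ blocks, separation has occurred with probability at least $1-e^{-2}>3/4$. The indices $i$ are independent of the noise, so some deterministic choice of them does at least as well. The time used is
$$T_K=(m+2)\lceil2/\theta\rceil\le CK^{1/n}(\log K)^C.$$

(b) Certification gives $\mathcal S(a,\hat a)\le\alpha\varepsilon_0^2/2$ and $\psi/\alpha\le1/Q$. Apply (3.1) to the same SBF with accuracy $\varepsilon_0$ and horizon $T_K$. By (a),
$$\frac34\le\frac12+\frac{T_K}{Q\varepsilon_0^2},\qquad\text{so}\qquad Q\le4\varepsilon_0^{-2}CK^{1/n}(\log K)^C.$$
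If $K\ge Q^n$, there is nothing to prove. Otherwise $\log K\le n\log Q$, and the claim follows after enlarging $C$. ∎

**Proof of Theorem 5.3.** Use the objects of Section 6 with $n=2$, $\kappa=1/2$ and $\varepsilon_0=\sigma$. Subdivide the loops further, so that the segments also have length at most $\varepsilon_1$. This changes $J$, but not $\sigma$, $R$, $m$ or $r$.

Write the state as $(z,\varepsilon_1y)$, with $z\in[-2,2]^2$ and $y\in[0,1]$. Define continuous functions by
$$(\tau(y),\operatorname{sh}(y))=\begin{cases}(-2,\ 3y),&y\le1/3,\\(2,\ 3y-2),&y\ge2/3,\end{cases}$$
with affine interpolation in between. The inputs are as follows.

- Under $\mathsf{root}$, the coordinate $z$ evolves as before and $y^+=y$.
- Under $j\in\{1,\dots,J\}$, we set $z^+=\gamma_j(\tau(y))+w$ and $y^+=\operatorname{sh}(y)$.

This kernel is $W_\infty$-Lipschitz.

(a) The next-state laws from $x$ and $x'$ are within $\frac12\|x-x'\|+2\varepsilon_1$ in $W_\infty$. With $\eta=\varepsilon_1$, the argument for Proposition 4.1(a) preserves the bound $6\varepsilon_1$. The grid has $O(\varepsilon_1^{-2})$ cells.

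(b) Use blocks consisting of an independent uniform input $j$ followed by $m$ inputs $\mathsf{root}$.

Fix $y\in[0,1]$. On the slice with this value of $y$, the given realization induces a realization of the planar $\mathsf{root}$ mode. Project the abstract outputs to the plane, which can only decrease distances. Lemma 8.2 then gives $j,\chi,\hat\chi,\phi$, all depending on $y$. Put $e(s)=\mathbb E\,\hat\chi(\hat f(s,j,\varsigma))$.

Consider two concrete states with arbitrary $z$-coordinates and with $y$-coordinates $y/3$ and $(2+y)/3$. Pair both with the same abstract state $s$. The first input of a block sends both to the slice $y$. As in (8.6), their separation probabilities in the block sum to at least
$$\frac{|\phi(-2)-e(s)|+|\phi(2)-e(s)|}{Jr}\ge\frac v{Jr}=:\theta'.\tag{8.7}$$
This holds in both cases (A) and (B).

Let $N=\lfloor T/(m+1)\rfloor$. For $b\in\{0,1\}^N$, start from $z=0$ and $y=2\sum_kb_k3^{-k}$. Some set $\mathcal A$ of at least $2^N/K$ strings is assigned the same $\hat a$. Run these initial states with the same noise and the same random inputs, so that they share one abstract trajectory. Let $\pi_k(b)$ be the probability that the first separation for $b$ occurs in block $k$. The hypothesis gives $\sum_k\pi_k(b)\le1/4$.

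Suppose $b,b'\in\mathcal A$ differ at position $k$ and agree after it. With probability at least $1/2$, neither has separated before block $k$. At the start of that block, their $y$-coordinates have the form required for (8.7). Hence
$$\pi_k(b)+\pi_k(b')\ge\theta'/2.$$

Now let $b$ be uniform on $\mathcal A$, and put
$$\beta_k=\min_{i\in\{0,1\}}\mathbb P\{b_k=i\mid b_{k+1},\dots,b_N\}.$$
The last inequality implies $\mathbb E\pi_k(b)\ge\frac{\theta'}2\mathbb E\beta_k$. The binary entropy of $\beta$, in bits, is at most $2\sqrt\beta$. The chain rule for entropy and the Cauchy–Schwarz inequality therefore give
$$N-\log_2K\le\log_2|\mathcal A|\le2\sum_k\mathbb E\sqrt{\beta_k}\le2\Big(N\sum_k\mathbb E\beta_k\Big)^{1/2}.$$
If $N\ge2\log_2K$, then $\sum_k\mathbb E\beta_k\ge N/16$, and so $1/4\ge N\theta'/32$. In every case,
$$N\le\max\{2\log_2K,\ 8/\theta'\}.$$
Since $T<(m+1)(N+1)$, we obtain $T\le C_1(\log K)^C$, where only $C_1$ depends on $\varepsilon_1$. ∎
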